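# HOW MUCH DOES A STAGE OF THE NON-DUAL SIGNATURE METHOD GAIN BY LEAVING THE FEASIBLE REGION?

Claude

*Autonomous unpublished manuscript*

Abstract. — *Paparrizos's non-dual signature method for the assignment problem, and its extension to transportation problems, work in stages that begin and end at dual feasible trees but may be infeasible in between. We show that the two ends of a completed stage of $k$ pivots are joined by at most $2k-1$ dual simplex pivots, which can be found in $O(mn)$ time for an $m\times n$ problem. The bound is best possible for every $k$.*

*We then let the deleted edge be chosen inside the candidate subtree, provided the entering variable becomes positive. The final dual solution of such a stage, with $s$ candidate edges and $k$ pivots, can be reached in at most $k(1+\ln s)$ dual simplex pivots. The logarithm is necessary. For infinitely many $n$, one such stage solves an $n\times n$ assignment problem in fewer than $n$ pivots, while every dual feasible path from the same initial tree to an optimum has length $\Omega(n\log n)$.*

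Keywords: Assignment problem, Transportation problem, Dual simplex method, Exterior point method, Signatures, Pivoting.

## 1. INTRODUCTION

The signature methods of Balinski [5, 6] and Goldfarb [12] solve the assignment problem by pivoting between dual feasible trees. Paparrizos [14] observed that feasibility is needed only from time to time. His method selects several subtrees, moves them one after another by pivots that may destroy dual feasibility, and regains feasibility when the last one has moved. Such a group of pivots is called a stage. One of his motives was that a path through the infeasible region may be a shortcut.

Later work took two directions. Paparrizos [15] gave another exterior point algorithm for the assignment problem, whose worst case was exhibited by Papamanthou *et al.* [13]. Akgül and Ekin [3] and Achatz *et al.* [1] gave dual algorithms that work with forests. A forest is not a basis, so these do not provide simplex paths.

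We ask how large the shortcut is. If a stage takes $k$ pivots, how many pivots are needed to do the same work without leaving the feasible region? As far as we know, this has not been determined.

The published bounds leave room for a large gain. Balinski [4] proved the sharp bound $(m-1)(n-1)$ on the diameter of dense dual transportation polyhedra. Borgwardt, Finhold and Hemmecke [7] proved the bound $\min\{(|V|-1)|E|,\ |V|^3/6\}$ for a network $(V,E)$. The closest result is that of Adler and Cosares [2]. They solve a class of transhipment problems, which includes the shortest path problem, in at most $\min\{|E|-|V|+1,\ |V|(|V|-1)/2\}$ dual pivots. A stage is a shortest path computation on $k+1$ nodes, and for dense problems all these bounds are at least quadratic in $k$.

We show that the exact worst case is $2k-1$. Thus every run of completed stages of the algorithms in [14] can be replaced by a dual simplex run with fewer than twice as many pivots. The construction works from both ends of the stage. It finds an edge that can be brought into the first tree and into the last tree with at most one pivot each, and then contracts that edge.

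Remark 4 of [14, Section 7] proposes a wider choice of the deleted edge. We show that this changes the answer. For stages with $s$ candidate edges and positive entering variables, the largest possible gain is a factor of order $\log s$. Both of our lower bounds hold for assignment problems without dual degeneracy, and for all dual feasible paths, whether or not they improve the objective.

Section 2 contains preliminaries. The dual feasible version of a stage is described in Section 3 and justified in Section 4. Sections 5 and 6 give the upper and lower bounds for the wider choice. The last section contains remarks and open problems.

## 2. PRELIMINARIES

Consider the transportation problem

$$(\mathrm{TP}):\quad \min \sum c_{ij}x_{ij},\qquad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x_{ij}\ge 0,$$

with $m$ rows, $n$ columns, and positive supplies and demands of equal total. Some edges $(i,j)$ may be missing. The assignment problem is the case $m=n$, $a_i=b_j=1$.

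A basis is a spanning tree, which we root at row $0$. It determines primal values $x_{ij}$, dual values $u_i,v_j$ with $u_0=0$, and reduced costs $w_{ij}=c_{ij}-u_i-v_j$. It is *dual feasible* if all $w_{ij}\ge0$. The problem is *dual nondegenerate* if every dual feasible tree has $w_{ij}>0$ on all edges outside it. For dense problems, the *initial tree* of [14] joins row $0$ to every column, and every other row $i$ to a column minimizing $c_{ij}-c_{0j}$.

A tree edge is *odd* if its row is on the side of the root, and *even* otherwise. The *excess* $e(S)$ of a node set $S$ is its supply minus its demand. If $S$ is the set below an edge, that edge has value $-e(S)$ when it is odd and $e(S)$ when it is even.

To *raise* $S$ by $\tau$ is to add $\tau$ to $u_i$ for the rows of $S$ and to subtract $\tau$ from $v_j$ for its columns. This lowers $w_{ij}$ by $\tau$ for $i\in S$, $j\notin S$, and increases it by $\tau$ for $i\notin S$, $j\in S$. The dual objective grows by $\tau e(S)$.

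DEFINITION 1: A *feasible pivot* is an exchange of one edge that leads from a dual feasible tree to a dual feasible tree. It is a *raising pivot* if it deletes an odd edge, with the set $S$ below it, and adjoins an edge $(g,h)$ with $g\in S$, $h\notin S$.

A raising pivot raises $S$ by $w_{gh}\ge0$. If $e(S)>0$, the deleted edge has negative value and the pivot is an ordinary *dual simplex pivot*.

DEFINITION 2: A *stage* starts with a dual feasible tree $T$ and $s\ge1$ *candidate edges*. These are odd edges of negative value, none of them below another. Let $T_-$ be the set of nodes below them and $T_+$ the set of the other nodes. An iteration consists of the following operations.

(a) Choose an edge $(g,h)$ of least current reduced cost among those with row $g\in T_-$ and column $h\in T_+$.

(b) Choose an edge on the tree path from $g$ up to and including the candidate edge above $g$. The nodes below the chosen edge form a *piece*.

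(c) Exchange the chosen edge for $(g,h)$, and move the piece from $T_-$ to $T_+$.

The stage is *completed* when $T_-$ is empty. It is *standard* if the candidate edge is always chosen in (b). It is *free* if any choice is allowed for which the piece has positive excess, that is, for which $(g,h)$ receives a positive value.

A standard stage is a special free stage. The stages of the signature method of [14], and the odd stages of its transportation algorithm, are standard. The even stages become standard when rows and columns are interchanged. None of our upper bounds uses the fact that the root is a row, so even stages need no separate treatment. Free stages are those of Remark 4 in [14, Section 7], with strictly positive entering values.

Consider a completed stage with $k$ iterations and last tree $T^*$. Let $P_1,\dots,P_k$ be its pieces in order, and let $P_0$ be the initial set $T_+$. Let $t_l$ be the reduced cost of the entering edge at iteration $l$, and set $t_0=0$. The next lemma is the argument of [14, Section 4], which is also that of Dijkstra's algorithm [10].

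LEMMA 1: *We have $0\le t_1\le\dots\le t_k$. The tree $T^*$ is dual feasible, and its dual solution is obtained from that of $T$ by raising each $P_l$ by $t_l$.*

*Proof:* Tree edges within $T_+$ are never deleted, and a node keeps its path to the root while it is in $T_-$. Hence iteration $l$ raises $P_l$ by $t_l$ and changes no other dual value. Writing $w=w(T)$, we get

$$t_l=\min\{w_{ij}+t_q:\ i\in P_l\cup\dots\cup P_k,\ j\in P_q,\ q<l\}. \tag{1}$$

In particular $t_1\ge0$. A term in the minimum for $t_{l+1}$ either occurs in the minimum for $t_l$ or has $q=l$. In both cases it is at least $t_l$.

An edge with $i\in P_l$, $j\in P_q$ has final reduced cost $w_{ij}-t_l+t_q$. This is nonnegative by (1) if $q<l$, and by monotonicity if $q\ge l$. △

We now contract the pieces. A *network* has nodes $0,\dots,k$, root $0$, and arcs $f=(p,q)$ of length $\ell_f$. Parallel arcs are allowed. For potentials $t$ with $t_0=0$, the *slack* of $f$ is $\ell_f-t_p+t_q$. A spanning tree determines the potentials that give its arcs slack zero, and it is *feasible* if all slacks are then nonnegative.

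A *raising pivot* in a network joins two feasible trees. It deletes an arc pointing away from the root and adjoins an arc leaving the set below the deleted arc. An *out-star* is a tree of $k$ arcs $(0,p)$. An *in-tree* is a spanning tree in which every node other than the root has exactly one outgoing arc.

The *network of the stage* has one node for each $P_l$. Every edge $(i,j)$ with $i\in P_p$, $j\in P_q$, $p\ne q$, gives an arc $(p,q)$ of length $w_{ij}(T)$. Its feasible trees correspond to the dual feasible trees of (TP) that contain all edges of $T$ lying within the sets $P_l$.

A raising pivot in this network raises a nonempty union of pieces, which has positive excess. Therefore **every raising pivot in the network of a completed free stage is a dual simplex pivot of (TP).**

The tree $T^*$ corresponds to a feasible in-tree $D$. The tree $T$ corresponds to a feasible tree $B$, which is an out-star when the stage is standard.

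## 3. THE DUAL FEASIBLE VERSION OF A STAGE

Let $B$ be a feasible out-star of a network, with potentials $\alpha$. Let $D$ be a feasible in-tree, with potentials $\beta$. The *saving* of an arc $f=(p,q)$ is

$$\sigma_f=\beta_p-\alpha_q-\ell_f .$$

Since $\beta_p$ is the distance from $p$ to the root and $-\alpha_q$ is the distance from the root to $q$, this is the saving that Clarke and Wright [8] use in vehicle routing.

To *contract* $f=(p,q)$ is to impose $t_p=t_q+\ell_f$ and merge $p$ into $q$. Arcs leaving $p$ are shortened by $\ell_f$, arcs entering $p$ are lengthened by $\ell_f$, and loops are dropped. Contraction of a common edge is a usual device in diameter proofs; see [7].

The algorithm builds two lists of exchanges. It repeats the following steps until one node remains.

*Step 1.* Choose an arc $f=(p,q)$ of greatest saving. Take an arc of $D$ if one attains the maximum.

*Step 2.* In $B$, replace the arc $(0,p)$ by $f$. Put this exchange at the end of the first list.

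*Step 3.* If $f\notin D$, replace the arc of $D$ that leaves $q$ by $f$. Put the reverse of this exchange at the front of the second list.

*Step 4.* Contract $f$ in the network and in both trees.

The output is the first list followed by the second.

For example, let $k=2$, $\ell_{01}=\ell_{02}=0$, $\ell_{10}=3$, $\ell_{20}=4$, $\ell_{12}=1$ and $\ell_{21}=3$. The stage visits the potentials $(0,0)$, $(3,0)$, $(3,4)$, and the second of these is infeasible. The arc $(1,2)$ has the greatest saving. The algorithm produces the feasible path $(0,0)$, $(1,0)$, $(3,2)$, $(3,4)$.

## 4. JUSTIFICATION OF THE ALGORITHM

Set $r_p=\beta_p-\alpha_p$, so that $r_0=0$. For an arc $f=(p,q)$,

$$\text{slack of } f \text{ at } B=r_p-\sigma_f,\qquad \text{slack of } f \text{ at } D=r_q-\sigma_f. \tag{2}$$

Thus one and the same quantity orders the arcs leaving a node at $B$ and the arcs entering a node at $D$.

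LEMMA 2: *The arc $f=(p,q)$ chosen in Step 1 has $p\neq0$. If $f\notin D$, then $q\ne0$ and $q$ is a leaf of $D$.*

*Proof:* No arc of $D$ leaves the root, so we may assume $f\notin D$. Then $\sigma_f$ is strictly greater than the saving of every arc of $D$.

By (2), an arc of $D$ entering $q$ would have saving $r_q\ge\sigma_f$. Hence no arc of $D$ enters $q$. Some arc of $D$ enters the root, so $q\ne0$ and $q$ is a leaf. An arc of $D$ entering the root has saving $0$, so $\sigma_f>0$. Now (2) gives $r_p\ge\sigma_f>0$, and therefore $p\ne0$. △

LEMMA 3: *Let $B'$ and $D'$ be the trees after Steps 2 and 3. The passage from $B$ to $B'$ is a raising pivot. Either $D'=D$, or the passage from $D'$ to $D$ is a raising pivot. After Step 4 the two trees are again a feasible out-star and a feasible in-tree.*

*Proof:* Node $p$ is a leaf of $B$. By (2), $f$ has the least slack at $B$ among the arcs leaving $p$. Step 2 raises $p$ alone by this slack, so it is a raising pivot.

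Suppose $f\notin D$. By Lemma 2, $q$ is a leaf of $D$. By (2), $f$ has the least slack at $D$ among the arcs entering $q$. Step 3 lowers $q$ alone by this slack, so $D'$ is a feasible tree. In $D'$ the leaf $q$ hangs from $p$ by the arc $f$, which points away from the root. Deleting $f$ and restoring the old arc out of $q$ is therefore a raising pivot.

Both $B'$ and $D'$ contain $f$, so both remain feasible after the contraction. The remaining arcs of $B'$ all leave the root. In $D'$ the merged node keeps the outgoing arc of $p$ if $f\notin D$. If $f\in D$, it keeps the outgoing arc of $q$ or is the root. All other nodes keep their outgoing arcs. △

THEOREM 4: *In a network with $k+1\ge2$ nodes, the algorithm transforms any feasible out-star into any feasible in-tree by at most $2k-1$ raising pivots.*

*Proof:* Let $k=1$. By Lemma 2 the chosen arc goes from $1$ to $0$ and belongs to $D$, so one pivot is made.

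Let $k\ge2$. By Lemma 3 and induction, the contracted trees are joined by at most $2k-3$ raising pivots. These are raising pivots from $B'$ to $D'$ in the original network, all of which keep $f$. The dropped loops cause no difficulty, because their slacks are constant while $f$ is kept and are nonnegative at $B'$. We add one pivot before this sequence and at most one after it. △

THEOREM 5: *If a completed standard stage leads from $T$ to $T^*$ in $k$ pivots, then at most $2k-1$ dual simplex pivots lead from $T$ to $T^*$. Given the stage, they can be found and performed in $O(mn)$ time.*

*Consequently, a run of $K$ pivots in $Q$ completed standard stages can be replaced by at most $2K-Q$ dual simplex pivots, which visit the first and last tree of every stage.*

*Proof:* The pivot counts follow from Theorem 4 applied to the network of each stage. It remains to bound the time. Every piece contains a row and a column, so $k\le\min\{m,n\}$.

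In $O(mn)$ time we form the matrix that holds, for each ordered pair of nodes, an arc of greatest saving, with ties resolved in favour of $D$. One round of the algorithm changes only the rows and columns $p$ and $q$ of this matrix, and these can be recomputed in $O(k)$ time.

We keep the maximum in a quadtree over the matrix, as in Eppstein [11]. A row or column of the matrix meets $O(k+k/2+k/4+\cdots)=O(k)$ cells of the quadtree. Hence all rounds together take $O(k^2)$ time. Finally, a pivot whose two edges are known is performed in $O(m+n)$ time. △

The stage itself takes $O(mn)$ time [14, Section 7], so the replacement costs only a constant factor in this bound.

THEOREM 6: *For every $k\ge1$ there is a dual nondegenerate assignment problem of order $2k+1$ with the following properties. The signature method of [14] solves it in one stage of $k$ pivots. Every sequence of feasible pivots from the initial tree to an optimal tree has at least $2k-1$ pivots.*

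*Proof:* There are $k$ *full* columns $1,\dots,k$ and $k+1$ *spare* columns $0',1',\dots,k'$. Row $0$ has zero costs. For $p=1,\dots,k$, the two rows $p$ and $k+p$ have cost $0$ in column $p$ and costs in $[1,2)$ in the other full columns. The cost $c_{pp'}$ lies in $[2,3)$, and all remaining costs are at least $3$. The zero entries form a tree, so a generic choice of the other entries is dual nondegenerate.

In the initial tree the full columns have degree three, and the candidate edges are $(0,1),\dots,(0,k)$. Suppose that so far only edges $(p,p')$ have entered. Each piece already moved has then been raised by at least $2$. Thus the edges $(p,p')$ of the remaining pieces are the only eligible edges of reduced cost below $3$. It follows that the stage adjoins exactly the $k$ edges $(p,p')$. Its last tree contains an assignment and is dual feasible, so it is optimal.

Now take any sequence of feasible pivots from the initial tree to an optimal tree. Call an edge *outer* if it joins a row $i\neq0$ to a spare column. An optimal tree contains an assignment, and hence at least $k$ outer edges. Let $T'$ be the first tree of the sequence that contains an outer edge, say $(i,j)$.

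We claim that $v_j(T')=0$. This is clear if $(0,j)\in T'$. Otherwise the last pivot replaced $(0,j)$ by $(i,j)$ at the leaf $j$. Then $v_j(T')$ equals the previous reduced cost of $(i,j)$, which is nonnegative, while feasibility of $(0,j)$ gives $v_j(T')\le0$.

Hence $u_i(T')=c_{ij}\ge2$. Every full column $q$ therefore has $v_q(T')\le c_{iq}-u_i(T')<0$, so $(0,q)\notin T'$. At least $k$ pivots were needed to delete these edges. Since $T'$ has only one outer edge, at least $k-1$ pivots follow. △

Theorem 4 can also be stated for polytopes defined by difference constraints, which are known as alcoved polytopes or polytropes.

COROLLARY 7: *Let $P\subset\mathbb R^k$, $k\ge1$, be a nonempty polytope defined by inequalities $t_p-t_q\le\ell_{pq}$, where $0\le p,q\le k$ and $t_0=0$. Its coordinatewise least and greatest points are joined by a path of at most $2k-1$ edges along which no coordinate decreases. For every $k$ there is such a polytope in which no shorter edge path joins these two points.*

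*Proof:* Since $P$ is bounded, its network is strongly connected. The least point is $\alpha_p=-\mathrm{dist}(0,p)$ and the greatest is $\beta_p=\mathrm{dist}(p,0)$. A tree of shortest paths to $0$ is a feasible in-tree with potentials $\beta$. The redundant inequalities $t_p\ge\alpha_p$ supply a feasible out-star. A raising pivot either keeps the point or moves it upwards along an edge of $P$, so Theorem 4 applies.

For the last claim take the network of the stage in Theorem 6. By nondegeneracy, the edges of its polytope are single feasible pivots. △

## 5. AN ALGORITHM FOR FREE STAGES

In a free stage the first tree is in general not an out-star of the network, and we need another method. Its inner loop pivots on a shrinking subtree, in the manner of the signature methods [5, 12]. Put $H_s=1+\frac12+\dots+\frac1s\le 1+\ln s$.

THEOREM 8: *Let a completed free stage with $s$ candidate edges lead from $T$ to $T^*$ in $k$ pivots. Then at most $kH_s$ dual simplex pivots lead from $T$ to a tree with the same dual solution as $T^*$. If the problem is dual nondegenerate, this tree is $T^*$.*

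*Proof:* We work in the network of the stage. The tree $B$ consists of the $k$ deleted edges, all of length zero. Of these, $s$ are the candidate edges. Each of the others joins a piece $P_l$ to a piece $P_{l'}$ above it, and $l'>l$.

Suppose that one of the latter arcs points away from the root, so that it is $(l',l)$. Feasibility of $T^*$ gives $t_{l'}\le t_l$, and Lemma 1 gives the opposite inequality. The arc therefore has slack zero both at $B$ and at $D$. We contract all such arcs. At most $k$ nodes other than the root remain, and each still has a directed path to the root.

The current tree now has the following form, with $r=s$. There are $r$ *sinks* $j$, each joined to the root by an arc $(0,j)$ and having no outgoing tree arc. No other tree arc leaves the root. Every remaining node has exactly one outgoing tree arc. Following outgoing arcs from such a node leads to a sink or to the root.

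We show how to reduce $r$ by one in at most $k/r$ raising pivots. The sets of nodes that lead to the different sinks are disjoint, each sink being counted in its own set. Choose a sink $j$ whose set $S$ has at most $k/r$ nodes, and let $f=(0,j)$. The arc $f$ points away from the root, and $S$ is the set below it.

Make the raising pivot that deletes $f$ and adjoins an arc $(g,h)$ of least slack leaving $S$. Such an arc exists because $j$ has a directed path to the root.

If $g=j$, stop. Otherwise let $f'$ be the old outgoing arc of $g$. Let $S'$ consist of the nodes of $S$ whose directed tree path to $j$ avoids $g$. In the new tree $f'$ points away from the root, and $S'$ is the set below it. Repeat the pivot with $f'$ and $S'$ in place of $f$ and $S$. This deletes $f'$, so $g$ again has exactly one outgoing arc.

The set shrinks each time and always contains $j$. Hence we stop after at most $k/r$ pivots. At that point $j$ has an outgoing arc, and the tree has the required form with $r-1$ sinks.

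After at most $kH_s$ pivots we reach a feasible in-tree. Let $t'$ be its potentials. Summing slacks along the paths of a feasible in-tree shows that its potentials are at least as large as any other feasible potentials. The potentials $t$ of $D$ are feasible in the contracted network, so $t'\ge t$. The potentials $t'$ are feasible in the original network, so $t\ge t'$. Thus the two dual solutions agree. △

## 6. A LOGARITHMIC SHORTCUT

We now show that the factor $H_s$ has the right order. The construction adapts the bit reversal pattern that Wilber [16] used for lower bounds on binary search trees.

Let $s=2^d$ with $d\ge1$, and let $L$ be a positive multiple of $s$. Put $n=L+2s+1$ and $M=2n$. The assignment problem has rows $0,\dots,n-1$. The rows $1,\dots,L$ are called *light*, and the rows after them *heavy*. There are $s$ *full* columns $0,\dots,s-1$ and $L+s+1$ *spare* columns. Each light row, and each heavy row $L+2j+1$ with $0\le j<s$, *owns* a different spare column.

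Every row $i\ge1$ ranks the columns by a bijection $\rho_i$ onto $\{0,\dots,n-1\}$, and it *prefers* smaller ranks. The costs are

$$c_{0j}=0,\qquad c_{ij}=M^i\rho_i(j)\quad(i\ge1).$$

A light row $i$ gives the full column $j$ the rank

$$\rho_i(j)=\mathrm{rev}\big((i-j)\bmod s\big),$$

where $\mathrm{rev}$ reverses the $d$ binary digits. It gives rank $s$ to its own spare column. The heavy rows $L+2j+1$ and $L+2j+2$ give rank $0$ to the full column $j$, and the first of them gives rank $1$ to its own spare column. All other ranks are arbitrary.

We shall use the inequality

$$(n-1)(M+M^2+\dots+M^{q-1})<M^q/2\qquad(q\ge1). \tag{3}$$

It shows that the alternating cost of a cycle is never zero, because the row of largest index on the cycle dominates the sum. The problem is therefore dual nondegenerate.

LEMMA 9: *One free stage with $s$ candidate edges leads from the initial tree to an optimal tree in $L+s$ pivots.*

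*Proof:* In the initial tree every row $i\ge1$ hangs from its column of rank $0$, and $w=c$. The candidate edges are the edges $(0,j)$ with $j$ full. These are the ones that the signature method of [14] selects.

While light rows remain in $T_-$, we keep only spare columns in $T_+$. The cheapest eligible edge of a light row $i$ costs $sM^i$, and that of a heavy row costs at least $M^{L+1}$. Hence the rows $1,\dots,L$ supply the entering edges in this order, each with its own spare column. Each time we delete the edge from which the row hangs. The piece is that row alone, and has excess $1$.

Next, every eligible edge of a heavy row $i\in T_-$ has reduced cost at least $M^i$. For $j=0,\dots,s-1$ in turn, the entering edge therefore joins row $L+2j+1$ to its own spare column. We delete the candidate edge $(0,j)$. The piece consists of column $j$ and its two heavy rows, and has excess $1$.

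The last tree contains an assignment. Owners take their spare columns, row $L+2j+2$ takes column $j$, and row $0$ takes the remaining spare column. By Lemma 1 the tree is optimal. △

For a tree $T$ and $i\ge1$, let $A_i(T)$ be the set of columns adjacent in $T$ to some row of index less than $i$. The next lemma is a form of the familiar description of placing triangulations by lexicographic costs; see [9].

LEMMA 10: *Let $T$ be dual feasible and $i\ge1$.*

*(a) If $(i,j)\in T$ and $j'\in A_i(T)$, then $\rho_i(j)\le\rho_i(j')$.*

*(b) Row $i$ is adjacent in $T$ to the column of $A_i(T)$ that it prefers most.*

*Proof:* Put $y_j=-v_j$. Feasibility in row $0$ gives $y_j\ge0$, with equality for the neighbours of row $0$. Comparing with such a neighbour, we get $u_r\le(n-1)M^r<M^{r+1}/2$ for every $r\ge1$. If $(r,j)\in T$, then $y_j=u_r-c_{rj}\le u_r$. Hence, also for $r=0$,

$$(r,j)\in T\quad\text{implies}\quad y_j<M^{r+1}/2. \tag{4}$$

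For (a), we have $c_{ij}+y_j=u_i\le c_{ij'}+y_{j'}$. By (4),

$$M^i\big(\rho_i(j)-\rho_i(j')\big)\le y_{j'}<M^i,$$

and the claim follows since ranks are integers.

For (b), let $j$ be the column just above row $i$. Each row $r\ge1$ on the path from the root to $j$ contributes to $y_j$ a term $zM^r$ with $1\le|z|\le n-1$. Let $q$ be the largest row index on this path. If $q>i$, then (3) and $y_j\ge0$ give $y_j>M^q/2\ge M^{i+1}/2$, contrary to (4). The path does not contain row $i$, so all its rows have index less than $i$. Hence $j\in A_i(T)$, and by (a) it is the preferred column of that set. △

LEMMA 11: *If $T$ is an optimal tree and $i$ is a light row, then $A_i(T)$ contains no full column.*

*Proof:* The tree contains an optimal assignment. Suppose that a light row takes a full column $j$ in it. Exchange the columns of this row and row $L+2j+1$. The heavy row saves at least $M^{L+1}$ and the light row loses at most $(n-1)M^L$, which contradicts optimality.

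So row $i$ is adjacent to a spare column. It prefers every full column to that one, and Lemma 10(a) gives the claim. △

THEOREM 12: *The problem above is solved by one free stage with $s$ candidate edges and $L+s$ pivots. Every sequence of feasible pivots from the initial tree to an optimal tree has at least*

$$L+s+\tfrac12L\log_2 s$$

*pivots.*

*Proof:* The first claim is Lemma 9. For the second, fix a sequence of feasible pivots. We count edges that occur in some tree of the sequence but not in the initial tree. Each of them needs its own pivot.

The last tree contains an assignment, and hence at least $L+s$ edges from rows $i\ne0$ to spare columns. It remains to find $Ld/2$ further edges, which will join light rows to full columns.

Fix $\lambda\in\{0,\dots,d-1\}$. Divide the light rows into $L/2$ disjoint pairs $(i,i')$ with $i'=i+2^\lambda$. This is possible because $2^{\lambda+1}$ divides $L$. For one such pair, consider the sets of full columns

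$$S=\{j:\ j\equiv i \pmod{2^{\lambda+1}}\},\qquad S'=\{j:\ j\equiv i' \pmod{2^{\lambda+1}}\}.$$

The bit reversal ranking has three properties.

(i) Row $i$ ranks $S$ first, then $S'$, then all other columns.

(ii) Row $i'$ ranks $S'$ first, then $S$, then all other columns.

(iii) Every row $r$ with $i\le r<i'$ prefers all of $S$ to all of $S'$.

Indeed, for $i\le r<i'$ the residue of $r-j$ modulo $2^{\lambda+1}$ is $r-i$ on $S$ and $r-i+2^\lambda$ on $S'$. These residues agree in their $\lambda$ lowest digits, and the next digit is $0$ on $S$ and $1$ on $S'$. This gives (iii). For $r=i$ the $\lambda$ lowest digits vanish exactly on $S\cup S'$, which gives (i). Property (ii) is symmetric to (i).

We claim that some tree of the sequence has an edge from $i$ to $S'$ or from $i'$ to $S$.

In the initial tree $A_i$ contains every column. In the last tree it misses $S\cup S'$, by Lemma 11. A pivot deletes one edge, so it removes at most one column from $A_i$. Hence in some tree of the sequence $A_i$ contains exactly one column of $S\cup S'$. We consider this tree.

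*Case (1). The column is in $S'$.* By (i) it is the column of $A_i$ that row $i$ prefers most. By Lemma 10(b) it is adjacent to $i$.

*Case (2). The column is in $S$.* It belongs to $A_r$ for every $r\ge i$. By (iii) and Lemma 10(a), no row $r$ with $i\le r<i'$ is adjacent to a column of $S'$. Thus $A_{i'}$ meets $S$ but not $S'$. By (ii) and Lemma 10(b), row $i'$ is adjacent to a column of $S$.

This proves the claim. The edge $(r,j)$ so obtained satisfies $r-j\equiv2^\lambda\pmod{2^{\lambda+1}}$. It is not in the initial tree, where a light row $r$ is adjacent only to the column $j\equiv r\pmod s$. Moreover, the edge determines $\lambda$, and its row then determines the pair. The $d$ values of $\lambda$ therefore give $Ld/2$ distinct edges. △

Taking $L=s$ gives a problem of order $n=3s+1$ that is solved in $2s$ pivots, while every dual feasible path has length $\Omega(n\log n)$. Letting $L$ grow, and using Theorem 8, we obtain the following conclusion for $s$ a power of two. Over dual nondegenerate problems and completed free stages with $s$ candidate edges, the supremum of the ratio

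$$\frac{\text{fewest feasible pivots from } T \text{ to } T^*}{\text{number of pivots of the stage}}$$

lies between $1+\frac12\log_2s$ and $1+\ln s$.

## 7. CONCLUDING REMARKS

1. The upper bounds use only the network of the stage. They hold for sparse problems whenever the stage is completed. They also hold for the transhipment stages outlined in [14, Section 7], in which all candidate edges have the same direction relative to the root.

2. Positive excess is used only to identify raising pivots with dual simplex pivots. If pieces of excess zero are admitted, Theorem 8 still gives feasible pivots that never decrease the dual objective. With no condition on the excesses it still gives feasible pivots.

3. The algorithm of Section 3 looks ahead, since the savings depend on the last tree of the stage. Theorem 5 shows that a short dual simplex path exists and is cheap to compute. It makes no claim about the usual local pivoting rules, over which a stage may have a larger advantage.

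4. Two questions remain open. The first is the exact coefficient of $\ln s$ for free stages, which we have placed between $1/(2\ln2)$ and $1$. The second concerns stages in which nodes may also return from $T_+$ to $T_-$. Our upper bounds do not cover them.
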